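# Scaling Laws for Memorization by Dynamic Mini-Batch SGD in Sketched Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling-law theory describes how much gradient noise from each update survives in the final risk. It does not say how much information about each training example survives in the final weights. We answer this second question for one-pass mini-batch SGD in sketched linear regression, with no injected noise. Under explicit smallness conditions, the best possible membership test for an example used at update $t$ has advantage asymptotic to $\frac2\pi\arctan(m_t/2)$. Here $m_t^2$ is a computable *memory weight*, obtained by whitening the final-risk influence of that update. The error bound is non-asymptotic and assumes nothing about the shape of the spectrum. It also covers sets of examples and tests of their position in the run. The memory weights of all examples sum to the model dimension, so stepsize and batch schedules move memory without reducing it. Under a spectrum $j^{-a}$ and a constant schedule, memory decays with exponent $1-1/a$, a full power more slowly than influence on the risk. The risk-optimal square-root batch allocation reverses this curve and remembers old examples best. It also minimizes the largest advantage up to a constant factor.

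## 1 Introduction

Scaling laws relate the loss of a model to its size and its training data (Kaplan et al., 2020; Hoffmann et al., 2022). Experiments suggest that what a model retains about individual examples is similarly regular. Retention depends on the ratio of parameters to data (Morris et al., 2025) and on when an example was seen (Jagielski et al., 2023; Hayes et al., 2025). It matters for privacy, for detecting benchmark contamination and for establishing the provenance of a model.

For the loss, linear models with power-law spectra provide a rigorous theory (Lin et al., 2024; Paquette et al., 2024). This theory now covers joint stepsize and batch schedules (Bordelon and Mori, 2026; J. Wang et al., 2026; Y. Wang et al., 2026). Chen, Zhou and Zhou (2026) assign each update a final-risk influence $\kappa_t$. They show that warmup–stable–decay (WSD) training learns over its whole trajectory, while its stochastic error has only a short memory. They also derive the variance-optimal allocation $B_t\propto\sqrt{\kappa_t}$.

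It is tempting to conclude that the final model has forgotten the examples outside this short window. Risk cannot decide the matter, because a direction that contributes almost nothing to the loss can still identify an example. The relevant measure is the performance of the best statistical test on the released weights.

Optimal tests are understood for released averages (Sankararaman et al., 2009; Dwork et al., 2015). For SGD, the available guarantees typically inject noise (Feldman et al., 2018) or let the tester see intermediate updates (Leemann et al., 2023; Michel et al., 2026). The last iterate of ordinary SGD is harder. Its only randomness is the other training data, which enter through a long product of non-commuting random matrices.

This paper determines the optimal test for that iterate. The contributions are the following.

- **A memory law with the exact constant.** We approximate the optimal advantage for membership, for sets of examples and for their position in the run. An explicit linear test attains it. The dimension may be proportional to the sample size; see Theorem 3.1.
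- **Conservation of memory.** The memory weights sum to the dimension $M$ for every schedule. When all of them are small, the squared advantages sum to $(1+o(1))M/\pi^2$; see Theorem 3.2.
- **Forgetting curves and batch allocation.** We obtain the curves for constant, WSD and square-root schedules, and identify the unique allocation that equalizes memory; see Theorem 3.3 and Corollary 3.1.

**Notation.** The letters $C,c$ denote positive constants, which are absolute except in Theorem 3.3 and its proof. The relations $\lesssim$ and $\asymp$ hide constants but no logarithms. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\mathrm{TV}$ for total variation distance. Finally,
$$\Psi(r):=\mathbb P\big(|\mathcal N(0,1)|<r/2\big),\qquad \psi(r):=\tfrac2\pi\arctan(r/2).$$
Thus $\Psi(r)$ is the distance between two standard Gaussians whose means are $r$ apart.

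## 2 Preliminaries

**Problem setup.** An example $(x,y)$ has feature covariance $H$ and target $w^*$. The learner sees $z=Sx\in\mathbb R^M$, where $S$ has independent $\mathcal N(0,1/M)$ entries. Put
$$\Sigma:=SHS^\top,\qquad u^*:=\Sigma^{-1}SHw^*,\qquad \sigma_M^2:=\mathbb E(y-z^\top u^*)^2 .$$
We condition on $S$ and $w^*$, and use coordinates in which $\Sigma=\operatorname{diag}(\mu_1,\dots,\mu_M)$ with $\mu_1\ge\dots\ge\mu_M>0$. The normalized form of an example is
$$g:=\Sigma^{-1/2}z,\qquad \varepsilon:=(y-z^\top u^*)/\sigma_M .$$

**Optimization procedure.** The slots $1,\dots,N$ are divided into consecutive batches $I_1,\dots,I_T$ of deterministic sizes $B_1,\dots,B_T$. Slot $i$ belongs to batch $t(i)$. With deterministic stepsizes $\gamma_t>0$, one-pass SGD is
$$u_t=u_{t-1}-\frac{\gamma_t}{B_t}\sum_{i\in I_t}z_i(z_i^\top u_{t-1}-y_i),\qquad u_0=0 .$$
The learning horizon is $A:=\sum_t\gamma_t$, and the age of update $t$ is $R_t:=\sum_{s>t}\gamma_s$. A WSD schedule rises linearly to $\gamma$, stays there, and then decays geometrically to $\gamma/T$. Each of its last two phases takes at least a fixed fraction of the updates.

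**Testing problems.** A tester holds $n$ independent examples from the data distribution. A *placement* $\tau$ sends each of them either to its own slot or to $\varnothing$, meaning that it is not used. All other slots contain fresh examples that the tester does not see. Let $\mathbb P_\tau$ be the joint law of the tester's examples and $u_T$, and define
$$\mathrm{Adv}(\tau,\tau'):=\mathrm{TV}(\mathbb P_\tau,\mathbb P_{\tau'}).$$
This is the largest difference between true and false positive rates over all tests. Tests may use $S$, the data distribution, the schedule and unlimited computation.

The *membership advantage* $\mathrm{Adv}_t$ is the case of one example that is either in batch $t$ or absent. Other placements test whether a dataset was used, or when it was used.

## 3 Main Results

We state the assumptions and a representation of the gradient noise, and then derive the three laws.

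**Assumption 1 (Data).** The features satisfy $x\sim\mathcal N(0,H)$ with $\operatorname{tr}H<\infty$. The label is $\langle x,w^*\rangle$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$ and $\|H^{1/2}w^*\|<\infty$.

**Interpretation.** This is the model of Chen, Zhou and Zhou (2026) with Gaussian label noise and without a spectral or source condition. It implies that $(g,\varepsilon)\sim\mathcal N(0,I_{M+1})$.

Their influence is $\kappa_t=\sum_j\kappa_{t,j}$, where
$$\kappa_{t,j}:=\gamma_t^2\mu_j^2p_t(j)^2,\qquad p_t(j):=\prod_{s>t}(1-\gamma_s\mu_j).$$
We normalize it separately in each direction:
$$V_j:=\sum_t\frac{\kappa_{t,j}}{B_t},\qquad w_{t,j}:=\frac{\kappa_{t,j}}{B_tV_j},\qquad D_t:=\operatorname{diag}\Big(\sqrt{w_{t,j}/B_t}\Big)_{j\le M}.$$
The **memory weight** of an example in batch $t$ is
$$\boxed{m_t^2:=\|D_t\|_F^2=\frac1{B_t^2}\sum_{j=1}^M\frac{\kappa_{t,j}}{V_j}.}$$
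We write $V:=\operatorname{diag}(V_j)$. For a slot $i$, the symbols $D_i,m_i,\mathrm{Adv}_i$ refer to batch $t(i)$, and $D_\varnothing:=0$.

**Remark 3.1 (Meaning of the memory weight).** The number $w_{t,j}$ is the share of batch $t$ in the label-noise variance of direction $j$. Influence weights these shares by their cost in risk. Memory counts all directions equally. Since $\sum_tw_{t,j}=1$,
$$\sum_{i=1}^ND_i^2=I,\qquad \sum_{i=1}^Nm_i^2=M. \tag{1}$$

The error bounds use the following deterministic quantities:
$$\nu:=\operatorname{tr}(\Sigma)\max_t\frac{\gamma_t}{B_t},\qquad \bar\omega:=\max_t\|D_t\|^2,\qquad \bar m:=\max_tm_t,\qquad \Gamma:=\max_{t,j}\frac{\sum_{s\le t}w_{s,j}}{p_t(j)^{3/2}},$$
$$\beta_t:=\frac{\|\Sigma^{1/2}(\mathbb Eu_t-u^*)\|^2}{\sigma_M^2},\qquad \bar\beta:=\max_j\sum_tw_{t,j}\beta_{t-1},\qquad L:=\log\frac{(M+N)\max_t\gamma_t}{\gamma_T}.$$

**Assumption 2 (Small per-example steps).** We have $\gamma_t\mu_1\le1/2$ for all $t$. Moreover $L^{12}\eta\le c_0$ for a small absolute constant $c_0$, where
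$$\eta:=(1+\beta_0)(1+\bar m^2)(\nu+\bar\omega)+\min\{\bar m^2,\Gamma^2\nu\}.$$

**Interpretation.** The assumption asks that $\gamma_t/B_t$ be small and that no single example dominate a direction. If $\bar m\le1$, then $\eta\lesssim(1+\beta_0)(\nu+\bar m^2)$, so small memory weights require no regularity of the schedule. Weights of order one are allowed when $\Gamma$ is bounded, which rules out an abrupt collapse of the noise level.

**Proposition 3.1 (Full-rank representation of a gradient).** Let $r\sim\mathcal N(0,1)$ and $\zeta\sim\mathcal N(0,I_M)$. Let $\Xi$ be antisymmetric with standard Gaussian entries above the diagonal, all these variables being independent. Under Assumption 1, for each fixed $e\in\mathbb R^M$,
$$g(\varepsilon-g^\top e)\ \overset{d}{=}\ r\zeta-(r^2I+r\Xi)e .$$

Given $(r,\Xi)$, the right side is linear in $e$ and has full-rank additive Gaussian noise. Conditioning on $g$ on the left side would leave noise of rank one.

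For a placement $\tau$ of the tester's examples $(g^{(k)},\varepsilon^{(k)})_{k\le n}$, define their signature and the whitened output by
$$s_\tau:=\sum_{k=1}^n\varepsilon^{(k)}D_{\tau(k)}g^{(k)},\qquad \xi:=\sigma_M^{-1}V^{-1/2}\Sigma^{1/2}(u_T-\mathbb Eu_T).$$

**Theorem 3.1 (Memory law).** Suppose Assumptions 1 and 2 hold. Let $G$ be the set of slots used by $\tau$ or $\tau'$, and put
$$m_G^2:=\sum_{i\in G}m_i^2,\qquad \omega_G:=\Big\|\sum_{i\in G}D_i^2\Big\|,\qquad \delta_G:=L\eta^{1/4}+\Big(\bar\beta+\max_{i\in G}\beta_{t(i)-1}+\omega_G\Big)^{1/2}.$$
Then
$$\big|\mathrm{Adv}(\tau,\tau')-\mathbb E\Psi(\|s_\tau-s_{\tau'}\|)\big|\le C\delta_G\,(m_G+N^{-10}). \tag{2}$$
The test that chooses the signature closer to $\xi$ is optimal up to the same error. In particular, with $\delta_t:=L\eta^{1/4}+(\bar\beta+\beta_{t-1})^{1/2}$,
$$\Big|\mathrm{Adv}_t-\frac2\pi\arctan\frac{m_t}2\Big|\le C\delta_t\,(m_t+N^{-10})+\|D_t\|. \tag{3}$$

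**Interpretation.** For testing purposes, the whitened weights behave like the signature plus standard Gaussian noise. The error in (2) is proportional to $m_G$, so the result stays sharp when the advantage is polynomially small. The last term of (3) is negligible when the signature is spread over many directions. The proof is in Appendix B.1.

**Theorem 3.2 (Conservation of memory).** Under Assumptions 1 and 2,
$$\sum_{i=1}^N\big(\mathrm{Adv}_i-\psi(m_i)\big)^2\le C(L^2\sqrt\eta+\bar\beta)M+CL .$$
Consider a sequence of such problems with $L^2\sqrt\eta+\bar\beta+L/M\to0$.

1. If $\bar m\to0$, then $\sum_i\mathrm{Adv}_i^2=(1+o(1))M/\pi^2$.
2. If $\bar m$ is bounded, then $\max_i\mathrm{Adv}_i\ge(1-o(1))\,\psi(\sqrt{M/N})$.

**Interpretation.** The total in part 1 does not depend on the spectrum, the noise level, the stepsizes or the batch sizes. Any protection that a schedule gives to some examples is paid for by others. The proof is in Appendix B.2.

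We now describe how standard schedules distribute this total.

**Theorem 3.3 (Power-law forgetting curves).** Fix a model satisfying Assumption 1 with $\lambda_j(H)\asymp j^{-a}$, $a>1$. Let the peak stepsize $\gamma$ be at most a small constant, and let $N\to\infty$ with
$$M\lesssim N,\qquad A\to\infty,\qquad A\lesssim M^a,\qquad A\le N/\log^{13}N .$$
The following hold with probability tending to one over $S$.

**(a)** For constant stepsize and constant batch size,
$$Nm_t^2\asymp A(1+R_t)^{1/a-1}+M .$$

**(b)** For WSD and constant batch size, with $A_{\rm d}:=\gamma T/\log T$,
$$Nm_t^2\asymp(\gamma_t/\gamma)^2\big[A(1+A_{\rm d}+R_t)(1+R_t)^{1/a-2}+M\big].$$

**(c)** For constant or WSD stepsizes and integer batch sizes $B_t\asymp N\sqrt{\kappa_t}/\sum_s\sqrt{\kappa_s}$,
$$Nm_t^2\asymp\big(A(1+R_t)\big)^{1/(2a)}+M\Big(\frac{1+R_t}A\Big)^{2-1/a}.$$

In all three cases, $\mathrm{Adv}_t\asymp m_t$ whenever $A-R_t\to\infty$. If also $R_t\to\infty$, then $\mathrm{Adv}_t=(1+o(1))\psi(m_t)$. Furthermore, for $0\le R\le A$,
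$$\sum_{t:R_t\le R}B_tm_t^2\lesssim M\Big(\frac{1+R}A\Big)^{1/a}. \tag{4}$$
In case (a), $M/N\to\chi>0$ implies $m_t^2\to\chi$.

**Interpretation.** Take $M\asymp A^{1/a}$, so that width and horizon are balanced. Under a constant schedule, influence decays like $R_t^{1/a-2}$, which is summable, while memory decays like $R_t^{1/a-1}$, which is not. The newest examples have weights of order $A^{1-1/a}$ times the average.

WSD with $A_{\rm d}\gtrsim1$ lowers this peak to order $(\log T)^{1-1/a}$ times the average and moves it to the end of the stable phase. By (4), the window $R_t\lesssim A_{\rm d}$ that sets the order of the variance holds a vanishing fraction of the memory. Under the square-root allocation, the order of the weight increases with age. The proof is in Appendix F.

### 3.1 Discussion and Related Works

**Empirical evidence.** Membership attacks on language models trained for about one epoch often perform close to chance (Duan et al., 2024). Later examples tend to be more exposed (Jagielski et al., 2023; Hayes et al., 2025), and training order leaves a detectable trace (Kuditipudi et al., 2025). Theorems 3.1–3.3 reproduce these patterns in a solvable model. For instance, with twenty examples per parameter, the limiting advantage in case (a) is $\psi(1/\sqrt{20})\approx0.071$.

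**Theoretical comparisons.** The scale $\sqrt{M/N}$ and the inner-product test come from tracing attacks on averages (Homer et al., 2008; Sankararaman et al., 2009; Dwork et al., 2015). Azize and Basu (2025) identify the role of Mahalanobis distance in that problem. Tan et al. (2022) and Dorseuil et al. (2026) study black-box attacks on regression estimators.

For SGD, Jagielski et al. (2023) explain forgetting through a mean-estimation example, and Suri et al. (2024) derive a white-box attack from a stationary approximation. Leemann et al. (2023) compose Gaussian approximations of individual updates. Michel et al. (2026) test sequences of released models. Privacy amplification by iteration (Feldman et al., 2018; Altschuler and Talwar, 2022) bounds last-iterate leakage by spreading a displacement over injected noise. Our upper bound borrows that idea, with noise supplied by the data. We know of no earlier matching bounds, over all tests, for the last iterate of noise-free SGD in high-dimensional regression.

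**What width changes.** In the risk law of Chen, Zhou and Zhou (2026), increasing $M$ beyond $A^{1/a}$ does not change the order of the risk. It does increase leakage. Directions that are too weak to be learned also never contract, and they produce the terms proportional to $M$ in Theorem 3.3.

### 3.2 Memory-equalizing batch allocation

**Corollary 3.1.** Fix $\Sigma$ and stepsizes with $\gamma_t\mu_1\le1/2$. Every real allocation $B_t>0$ with $\sum_tB_t=N$ has $\bar m^2\ge M/N$. Equality holds for exactly one allocation, the minimizer of $\log\det V$. It is characterized by
$$\boxed{B_t\propto\Big(\sum_j\kappa_{t,j}/V_j\Big)^{1/2}.}$$

**Interpretation and related work.** The rule $B_t\propto\sqrt{\kappa_t}$ minimizes $\operatorname{tr}V$. Replacing the trace by the log-determinant equalizes memory, in analogy with the equivalence theorem of Kiefer and Wolfowitz (1960). By Theorem 3.3(c), the trace rule already has $\bar m^2\asymp M/N$ under a power law. It is therefore optimal for variance and, up to a constant, for the most exposed example. The proof is in Appendix A.3.

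### 3.3 Proof sketch

Replace the gradients in the tested slots by population gradients, and apply Proposition 3.1 to all other slots. This gives a reference run that is independent of the tester's examples and conditionally Gaussian. Two facts then suffice.

First, the true output is close to the reference output plus the signature. Later updates scatter each perturbation into other directions, where it may persist. A deterministic inequality shows that the scattered part carries only a fraction $O(\nu L)$ of the original memory weight.

Second, the conditional covariance is large enough to hide the remainder. We prove this by constructing shifts of the Gaussian variables that produce any prescribed displacement of the output. The cost of these shifts satisfies a matrix martingale bound in which the unknown norm reappears with a small coefficient.

## 4 Conclusion

We determined what the last iterate of one-pass mini-batch SGD reveals about its training examples in sketched linear regression. The answer is a whitened form of final-risk influence, and its total over the examples equals the number of parameters. A short memory in the risk therefore coexists with a long memory in the weights. Corresponding laws for data reuse, momentum and feature learning remain open.

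---

# Supplementary Material

## A Appendix Preliminaries

### A.1 Schedule notation

Put $c_t:=\gamma_t/B_t$ and $\bar c:=\max_tc_t$, so that $\nu=\bar c\operatorname{tr}\Sigma$. For $t\le s$, define
$$p_{t,s}(j):=\prod_{k=t+1}^s(1-\gamma_k\mu_j),\qquad P_{t,s}:=\operatorname{diag}(p_{t,s}(j)),\qquad V^{(s)}:=\sum_{t\le s}\gamma_tc_t\Sigma^2P_{t,s}^2 .$$
Then $D_t=c_tV^{-1/2}P_{t,T}\Sigma$. With $v_j:=V_j/\mu_j^2=\sum_t\gamma_tc_tp_t(j)^2$,
$$w_{t,j}=\frac{\gamma_tc_tp_t(j)^2}{v_j},\qquad D_t(j)^2=\frac{c_t^2p_t(j)^2}{v_j},\qquad \frac{\gamma_T^2}N\le v_j\le N\max_t\gamma_t^2 .$$

For $\vartheta>0$, the inequality $1-(1-x)^\vartheta\ge\min\{1,\vartheta\}x$ on $[0,1]$ and telescoping give
$$\sum_{t\le s}\gamma_t\mu_j\,p_{t,s}(j)^\vartheta\le\frac1{\min\{1,\vartheta\}},\qquad \sum_{s>t}\gamma_s\mu_j\,p_{t,s-1}(j)^\vartheta\le\frac1{\min\{1,\vartheta\}}. \tag{5}$$
In particular, $V^{(s)}_j\le\bar c\mu_j$ and $\operatorname{tr}V^{(s)}\le\nu$. We also use
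$$p_{t,s-1}(j)\le2p_{t,s}(j),\qquad p_{t,s}(l)^2\ge p_{t,s}(j)\quad\text{if }\mu_l\le\mu_j/2. \tag{6}$$

To absorb exponentially small terms, set
$$h_t:=m_t^2+N^{-22}(c_t/\bar c)^2,\qquad h_G:=\sum_{i\in G}h_i .$$
Then $\sqrt{h_G}\le m_G+N^{-10}$. By (1), $\bar m^2\ge\bar\omega\ge1/N$. Hence $h_t\le2\bar m^2$ and $\eta\ge1/N$.

### A.2 Proof of Proposition 3.1 and the reference run

*Proof of Proposition 3.1.* Let $\rho:=1+\|e\|^2$ and write $\varepsilon-g^\top e=\sqrt\rho\,r$, so that $r$ is standard normal. The classical Gaussian conditioning formula gives
$$g\mid r\sim\mathcal N\big(-re/\sqrt\rho,\ I-ee^\top/\rho\big).$$
Given $r$, the left side therefore has law $\mathcal N(-r^2e,\ r^2(\rho I-ee^\top))$. Since $\Xi e\sim\mathcal N(0,\|e\|^2I-ee^\top)$, the right side has the same conditional law. ∎

Let $e_t:=\Sigma^{1/2}(u_t-u^*)/\sigma_M$. The SGD recursion becomes
$$e_t=(I-\gamma_t\Sigma)e_{t-1}+c_t\Sigma\sum_{i\in I_t}(n_i-Z_ie_{t-1}), \tag{7}$$
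with $n_i=\varepsilon_ig_i$ and $Z_i=g_ig_i^\top-I$. For $i\notin G$, we replace these by independent copies of
$$n_i=r_i\zeta_i,\qquad Z_i=(r_i^2-1)I+r_i\Xi_i .$$
Given the tester's examples and the contents of $G$, Proposition 3.1 shows that every transition kernel is unchanged. Hence $\mathbb P_\tau$ and $\mathbb P_{\tau'}$ are unchanged.

In both forms, $n_i$ and $Z_i$ are centered and uncorrelated, and $\mathbb En_in_i^\top=I$. For $U\succeq0$, the identity $\mathbb E\,\Xi U\Xi^\top=\operatorname{tr}(U)I-U$ and the Gaussian fourth-moment formula give, again in both forms,
$$\mathbb EZ_iUZ_i^\top=\mathbb EZ_i^\top UZ_i=\operatorname{tr}(U)I+U\preceq2\operatorname{tr}(U)I. \tag{8}$$

The *reference run* $e_t^\circ$ starts at $e_0$ and follows (7) with the sum restricted to $i\notin G$. A subscript $i-$ denotes time $t(i)-1$. Unrolling gives
$$\xi=\sum_iD_i(n_i-Z_ie_{i-}),\qquad \xi^\circ:=V^{-1/2}(e_T^\circ-P_{0,T}e_0)=\sum_{i\notin G}D_i(n_i-Z_ie^\circ_{i-}). \tag{9}$$
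These are martingale sums in slot order. Let $\mathcal G:=\sigma(r_i,\Xi_i:i\notin G)$. Given $\mathcal G$, the vector $\xi^\circ$ is affine in $(\zeta_i)_{i\notin G}$, hence Gaussian. Write
$$W:=\operatorname{Cov}(\xi^\circ\mid\mathcal G),\qquad W_0:=\sum_{i\notin G}r_i^2D_i^2,\qquad s_G:=\sum_{i\in G}D_in_i .$$

### A.3 Proof of the allocation corollary

By (1), $\bar m^2\ge M/N$, with equality exactly when all $m_t$ agree. Consider
$$f(B):=\log\det V=\sum_j\log\sum_t\kappa_{t,j}e^{-\log B_t}.$$
All $\kappa_{t,j}$ are positive. Log-sum-exp is convex and strictly increasing in each argument, and $-\log$ is strictly convex. Thus $f$ is strictly convex, and it diverges at the boundary of the simplex. Its unique minimizer is the only point at which all partial derivatives agree. Since $\partial f/\partial B_t=-m_t^2$, the corollary follows. ∎

## B Assembling the Proofs of the Main Theorems

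Appendix C constructs a deterministic diagonal matrix $\Theta\succeq I$ with
$$\operatorname{tr}\big((\Theta^2-I)D_t^2\big)\le C\sqrt\eta\,h_t,\qquad \|\Theta D_t\|_F^2\le2h_t,\qquad \nu\|\Theta\|^2\le C\sqrt\eta. \tag{10}$$
Appendices D and E prove the next two lemmas under Assumptions 1 and 2.

**Lemma B.1 (Conditional covariance).** Suppose $\omega_G\le c_1$ for a small absolute constant $c_1$, and put $\delta_0:=L\eta^{1/4}+\omega_G$. There is an event $\mathcal E\in\mathcal G$ with $\mathbb P(\mathcal E^c)\le2N^{-11}$ on which $W$ is invertible and
$$\|W_0-I\|\le C\delta_0,\qquad \|W^{-1/2}x\|\le(1+C\delta_0)\|\Theta x\|\quad\text{for all }x .$$

**Lemma B.2 (Coupling).** Both $\mathbb E\|e_t\|^2$ and $\mathbb E\|e^\circ_t\|^2$ are at most $\beta_t+C\eta$. Moreover,
$$\mathbb E\|\Theta(\xi-\xi^\circ-s_G)\|^2\le C\delta_G^2h_G .$$

### B.1 Proof of Theorem 3.1

If $\omega_G>c_1$, then $\delta_Gm_G\ge\omega_G>c_1$ and the claim is trivial. Assume $\omega_G\le c_1$. Since $\eta\ge1/N$, the probability of $\mathcal E^c$ is at most $C\delta_GN^{-10}$. We omit this additive term below.

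**(1) Replacing the true run.** Condition on $\mathcal G$, the tester's examples and the contents of $G$. Then $\xi$ and $\xi^\circ+s_G$ are affine in the same Gaussian vector, and the latter has covariance $W$. Lemmas G.1(i), B.1 and B.2, with Jensen's inequality, show that replacing $\xi$ by $\xi^\circ+s_G$ changes the joint law by at most $C\delta_G\sqrt{h_G}$ in total variation.

**(2) Removing the unseen examples in $G$.** Under $\tau$, write $s_G=s_\tau+s'$, where $s'$ sums over the slots of $G$ that $\tau$ does not use. It is independent of $\xi^\circ$ and of the tester's examples. Given the $\varepsilon_i$ in those slots, $s'\sim\mathcal N(0,\Omega)$ with $\Omega:=\sum\varepsilon_i^2D_i^2$. By Lemmas G.1(ii) and B.1, deleting $s'$ costs at most $\mathbb E\min\{1,C\|\Theta^2\Omega\|_F\}$.

Put $\bar\Omega:=\sum_{i\in G}D_i^2$. Then $\mathbb E\|\Theta^2\Omega\|_F^2\le3\|\Theta^2\bar\Omega\|_F^2$, and (10) gives
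$$\|\Theta^2\bar\Omega\|_F\le\|\bar\Omega\|_F+\operatorname{tr}\big((\Theta^2-I)\bar\Omega\big)\le\sqrt{\omega_G}\,m_G+C\sqrt\eta\,h_G .$$
Applying $\min\{1,x\}\le\sqrt x$ to the last term bounds the cost by $C\delta_G\sqrt{h_G}$.

We may therefore assume that the tester observes $\xi^\circ+s_\tau$ or $\xi^\circ+s_{\tau'}$, where $\xi^\circ$ is independent of the examples. Put $s:=s_\tau-s_{\tau'}$.

**(3) Upper bound for all tests.** Reveal $\mathcal G$ to the tester. The conditional distance is then $\Psi(\|W^{-1/2}s\|)$. By (10), $\mathbb E\|\Theta s\|^2\le Ch_G$ and
$$\mathbb E(\|\Theta s\|-\|s\|)^2\le\mathbb E(\|\Theta s\|^2-\|s\|^2)\le C\sqrt\eta\,h_G .$$
The function $\Psi$ is increasing and 1-Lipschitz. Lemma B.1 thus bounds the advantage by $\mathbb E\Psi(\|s\|)+C\delta_G\sqrt{h_G}$.

**(4) Lower bound for the linear test.** Fix the examples, assume $s\neq0$, and let $\hat s:=s/\|s\|$. The advantage of choosing the closer signature is $\mathbb P(|\langle\hat s,\xi^\circ\rangle|<\|s\|/2)$.

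By (9), $\langle\hat s,\xi^\circ\rangle=X_1-X_2$, where $X_1:=\sum_{i\notin G}\hat s^\top D_in_i$ has conditional law $\mathcal N(0,\hat s^\top W_0\hat s)$ given $\mathcal G$. By (8) and Lemma B.2,
$$\mathbb EX_2^2\le2\sum_tB_t\|D_t\hat s\|^2(\beta_{t-1}+C\eta)\le2\bar\beta+C\eta .$$
Let $x_0$ and $\sigma_0$ be the conditional mean and standard deviation of $X_1-X_2$. Then
$$x_0^2+\big(\sigma_0-(\hat s^\top W_0\hat s)^{1/2}\big)^2\le\mathbb E[X_2^2\mid\mathcal G],$$
so $\mathbb E[(|x_0|+|\sigma_0-1|)1_{\mathcal E}]\le C\delta_G$. For every $r>0$,
$$\mathbb P\big(|\mathcal N(x_0,\sigma_0^2)|<r/2\big)\ge\Psi(r)-Cr(|x_0|+|\sigma_0-1|).$$
This follows by comparing densities if $|\sigma_0-1|\le1/2$, and from $\Psi(r)\le r$ otherwise. Averaging shows that the test has advantage at least $\mathbb E\Psi(\|s\|)-C\delta_Gm_G$. This proves (2) and the optimality of the test.

**(5) One example.** Here $s=\varepsilon D_tg$ and $\omega_G\le\eta$, so $\delta_G\le C\delta_t$. The ratio of two independent standard Gaussians is Cauchy, which gives $\mathbb E\Psi(m|\varepsilon|)=\psi(m)$. By the Gaussian Poincaré inequality,
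$$\mathbb E(\|D_tg\|-m_t)^2=2m_t(m_t-\mathbb E\|D_tg\|)\le2\operatorname{Var}\|D_tg\|\le2\|D_t\|^2 .$$
Since $\Psi'\le(2\pi)^{-1/2}$, we get $|\mathbb E\Psi(\|s\|)-\psi(m_t)|\le\|D_t\|$. This proves (3). ∎

### B.2 Proof of Theorem 3.2

The values $v_j$ lie in an interval whose endpoints have ratio at most $e^{2L}$. Divide the directions into at most $CL$ classes, on each of which $v_j$ varies by at most a factor of two. If $j_*$ has the smallest eigenvalue in a class, then $w_{t,j}\le2w_{t,j_*}$ throughout that class. Hence
$$\sum_i\|D_i\|^2=\sum_t\max_jw_{t,j}\le CL .$$
Also $\sum_im_i^2\beta_{t(i)-1}\le M\bar\beta$, and $\beta_t\le\beta_0\le\eta/\bar\omega\le N$. Squaring (3) and summing gives the stated inequality.

Part 1 follows from (1), the expansion $\psi(m)=(1+O(m^2))m/\pi$ and the triangle inequality in $\ell_2$.

For part 2, fix $\epsilon\in(0,1)$. The slots with $m_i^2\ge(1-\epsilon)M/N$ have total weight at least $\epsilon M$. One of them must therefore satisfy $|\mathrm{Adv}_i-\psi(m_i)|=o(m_i)$, which is $o(\psi(m_i))$ because $\bar m$ is bounded. Concavity gives $\psi(m_i)\ge\sqrt{1-\epsilon}\,\psi(\sqrt{M/N})$. Let $\epsilon\to0$. ∎

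## C Transfer of Memory between Directions

Let $Q_t$ be the $TM\times M$ matrix whose $s$-th block is
$$1_{\{s>t\}}\sqrt{B_sh_s}\;c_tP_{t,s-1}\Sigma .$$
It follows a perturbation made at time $t$ and weights it by the memory of each later batch.

**Lemma C.1 (Scattered memory).** For every $t$, $\|Q_t\|_F^2\le C\nu Lh_t$.

*Proof.* By (5), the term $N^{-22}(c_s/\bar c)^2$ in $h_s$ contributes at most $\nu N^{-22}(c_t/\bar c)^2$. Since $B_sm_s^2=\sum_lw_{s,l}$, (6) bounds the rest by $4\sum_{j,l}X_{jl}$, where
$$X_{jl}:=c_t^2\mu_j^2\sum_{s>t}w_{s,l}\,p_{t,s}(j)^2 .$$

*Case $\mu_j\ge\mu_l$.* We have
$$X_{jl}=D_t(l)^2\mu_j^2\sum_{s>t}\gamma_sc_s\frac{p_{t,s}(j)^2}{p_{t,s}(l)^2}.$$
If $\mu_j\ge2\mu_l$, then (5) and (6) bound this by $D_t(l)^2\bar c\mu_j$. Otherwise the ratio is at most one, giving the bound $2D_t(l)^2\bar c\mu_j\mu_lR_t$. The sum over $j$ is thus at most $\nu D_t(l)^2(1+2\mu_lR_t)$.

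*Case $\mu_j<\mu_l$.* Expanding $v_j$ gives
$$X_{jl}=D_t(j)^2\mu_j^2\sum_{s>t}w_{s,l}\sum_{k=1}^T\gamma_kc_k\frac{p_k(j)^2}{p_s(j)^2}.$$
The terms with $k\le s$ contribute at most $D_t(j)^2\max_sV_j^{(s)}\le D_t(j)^2\bar c\mu_j$. For $k>s$, exchange the two times:
$$\frac{w_{s,l}\gamma_kc_k}{p_{s,k}(j)^2}=w_{k,l}\gamma_sc_s\frac{p_{s,k}(l)^2}{p_{s,k}(j)^2}\le w_{k,l}\gamma_sc_s .$$
These terms contribute at most $D_t(j)^2\bar c\mu_j^2R_t$. Since $\mu_j<\mu_l$, the sum over $l$ is at most $\nu D_t(j)^2(1+\mu_jR_t)$.

It remains to bound $\sum_jD_t(j)^2\mu_jR_t$. Directions with $\mu_jR_t\le24L$ contribute at most $24Lm_t^2$. For the others, $p_t(j)^2\mu_jR_t\le e^{-\mu_jR_t}\le e^{-24L}$. Their total is at most
$$c_t^2MNe^{-24L}/\gamma_T^2\le N^{-22}(c_t/\bar c)^2. \qquad∎$$

For the next two lemmas, fix $j$ and split $h_s=h_s'+h_s''$, where $h_s':=\sum_{l:\mu_l>\mu_j/2}D_s(l)^2$. There are at most $2\operatorname{tr}(\Sigma)/\mu_j$ such indices $l$, so
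$$\sum_sB_sh_s'V_j^{(s-1)}\le2\nu. \tag{11}$$
The other part satisfies $h_s''/c_s^2=N^{-22}\bar c^{-2}+\sum_{l:\mu_l\le\mu_j/2}p_s(l)^2/v_l$. By (6),
$$\frac{h_s''}{c_s^2}\le\frac{h_t}{c_t^2}\quad(s\le t),\qquad \frac{h_s''}{c_s^2}\le\frac{h_t}{c_t^2\,p_{t,s}(j)}\quad(s>t). \tag{12}$$

**Lemma C.2 (Operator bound).** $\big\|\sum_tB_tQ_tQ_t^\top\big\|\le C(\nu+\bar m^2)$.

*Proof.* The matrix is the direct sum over $j$ of $K_jK_j^\top$, where
$$K_j(s,t):=1_{\{s>t\}}\sqrt{B_sh_s\gamma_tc_t}\;\mu_jp_{t,s-1}(j).$$
Define $K'$ and $K''$ by using $h'$ and $h''$ in place of $h$. Then $\|K_j\|^2\le\|K'\|^2+\|K''\|^2$, and (11) gives $\|K'\|_F^2\le2\nu$.

By (12), $h_s''c_t/c_s\le\sqrt{h_sh_t/p_{t,s}(j)}$ for $s>t$. Therefore
$$K''(s,t)\le C\bar m\,\mu_j\sqrt{\gamma_s\gamma_t}\;p_{t,s-1}(j)^{3/4}.$$
The Schur test with weights $\sqrt{\gamma_t}$, together with (5), gives $\|K''\|\le C\bar m$. ∎

Put $F_s(j):=\sum_{t\le s}w_{t,j}=V_j^{(s)}p_s(j)^2/V_j$, and define
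$$\bar J_s:=\sum_{t\le s}\gamma_tP_{t,s}\Sigma D_t=V^{(s)}P_{s,T}V^{-1/2},\qquad k_j:=\sum_sB_sh_s\bar J_{s-1}(j)^2 .$$
Note that $\bar J_s(j)^2=V_j^{(s)}F_s(j)\le V_j^{(s)}$.

**Lemma C.3 (Weighted norm).** We have $k_j\le C(\nu+\bar m^2)$ and $\sum_jD_t(j)^2k_j\le C\eta h_t$. Consequently, (10) holds for
$$\Theta^2:=I+\eta^{-1/2}\operatorname{diag}(k_j).$$

*Proof.* The vector $y=(\sqrt{w_{t,j}})_t$ has unit norm and $k_j=\|K_jy\|^2$. Lemma C.2 gives the first claim. It also bounds $\sum_jD_t(j)^2k_j$ by $C(\nu+\bar m^2)h_t$.

We next bound the same sum by $C\Gamma^2\nu h_t$. By (11), the part of $k_j$ involving $h'$ is at most $2\nu$. For the other part, use
$$D_t(j)^2\bar J_{s-1}(j)^2=c_t^2\mu_j^2\,\frac{p_t(j)^2F_{s-1}(j)^2}{p_{s-1}(j)^2}.$$
The last fraction is at most $\Gamma^2p_s(j)$ for $s\le t$, and at most $p_{t,s-1}(j)^2$ for $s>t$. By (12), (6) and (5), direction $j$ contributes at most
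$$h_t\bar c\mu_j^2\Big(\Gamma^2\sum_{s\le t}\gamma_sp_s(j)+2\sum_{s>t}\gamma_sp_{t,s-1}(j)\Big)\le(\Gamma^2+2)h_t\bar c\mu_j .$$
Sum over $j$ and use $\Gamma\ge1$. The smaller of the two bounds is at most $C\eta h_t$. The statements in (10) follow, the last one because $\nu(\nu+\bar m^2)\le\eta$. ∎

## D The Conditional Covariance

We prove Lemma B.1. All sums over slots in this section are restricted to $i\notin G$. Let $q:=11L$. For a random matrix $X$, write $\|X\|_{q}$ and $\|X\|_{F,q}$ for the $L^q$ norms of $\|X\|$ and $\|X\|_F$. These are finite below, since all entries are polynomials in Gaussian variables.

For $v\in\mathbb R^M$, shift each $\zeta_i$ by $r_iD_iv$. This shift has squared length $v^\top W_0v$. It changes $e_s^\circ$ by $J_sv$, where
$$J_s=\sum_{t(i)\le s}c_iP_{t(i),s}\Sigma\,(D_i+Y_i),\qquad Y_i:=(r_i^2-1)D_i-Z_iJ_{i-}. \tag{13}$$
The $Y_i$ are $\mathcal G$-measurable martingale differences. The deterministic part of $J_s$ is diagonal and lies between $0$ and $\bar J_s$. The shift changes $\xi^\circ$ by $Uv$, where
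$$U:=V^{-1/2}J_T=\sum_iD_i^2+\sum_iD_iY_i .$$

Let $Q$ be deterministic, and put $X_i:=QY_i\Theta^{-1}$ and $\hat J_s:=J_s\Theta^{-1}$. By (8), conditionally on earlier slots,
$$\begin{aligned}
\mathbb E_{i-1}X_iX_i^\top&\preceq4QD_i^2\Theta^{-2}Q^\top+4\|J_{i-}\|_F^2\,QQ^\top,\\
\mathbb E_{i-1}X_i^\top X_i&\preceq4\Theta^{-1}D_iQ^\top QD_i\Theta^{-1}+4\|Q\|_F^2\,\hat J_{i-}^\top\hat J_{i-}.
\end{aligned}\tag{14}$$
Gaussian hypercontractivity for polynomials of degree two gives
$$\|QZ_iJ_{i-}\|_{F,q}\le Cq\|Q\|_F\|J_{i-}\|_{F,q},\qquad \|r_i^2-1\|_q\le Cq. \tag{15}$$

**Step 1: the response at one time.** Let $\alpha:=\max_s\|J_s\|_{F,q}$. Apply Lemma G.2(i) to (13), using (15) and $\operatorname{tr}V^{(s)}\le\nu$:
$$\alpha\le\sqrt\nu+Cq^2\sqrt\nu\,(\sqrt{\bar\omega}+\alpha).$$
Assumption 2 yields $\alpha\le C\sqrt\nu$. Since $T^{1/q}\le e$, the $L^q$ norm of $\max_s\|J_s\|_F$ is also at most $C\sqrt\nu$.

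**Step 2: the response along the trajectory.** Let $\mathcal J$ be the $TM\times M$ matrix with blocks $\sqrt{B_sh_s}\,\hat J_{s-1}$. By (13), it equals a deterministic matrix plus $\sum_iQ_{t(i)}Y_i\Theta^{-1}$. The deterministic matrix has orthogonal columns of squared norm at most $k_j/\Theta_{jj}^2\le\sqrt\eta$.

Use (14) with $Q=Q_{t(i)}$. By Lemmas C.1 and C.2 and by (1), the two summed conditional variances have norms at most
$$C\big(\bar\omega+\max_s\|J_s\|_F^2\big)(\nu+\bar m^2)\qquad\text{and}\qquad C\nu L\big(\bar m^2+\|\mathcal J\|^2\big).$$
By (15), each increment has $L^q$ norm at most $Cq\sqrt{\nu L}\,\bar m\le Cq\sqrt{L\eta}$. Lemma G.2(ii) gives
$$\|\mathcal J\|_q\le\eta^{1/4}+Cq^2\sqrt{L\eta}+Cq\sqrt{L\eta}\,\|\mathcal J\|_q .$$
Under Assumption 2 the last term can be absorbed, and $\|\mathcal J\|_q\le C\eta^{1/4}$.

**Step 3: the final response.** Use (14) with $Q=\Theta D_i$. By (1) and (10), the summed conditional variances have norms at most
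$$4\bar\omega+4\|\Theta\|^2\max_s\|J_s\|_F^2\qquad\text{and}\qquad4\bar\omega+8\|\mathcal J\|^2 .$$
The increment is $(r_i^2-1)D_i^2-\Theta D_iZ_i\hat J_{i-}$, whose $L^q$ norm is at most $Cq(\bar\omega+\bar m\sqrt\nu)\le Cq\sqrt\eta$. Steps 1 and 2, together with (10) and Lemma G.2(ii), give the first of the bounds
$$\Big\|\Theta\Big(\sum_iD_iY_i\Big)\Theta^{-1}\Big\|_q\le Cq\eta^{1/4},\qquad \Big\|\sum_i(r_i^2-1)D_i^2\Big\|_q\le Cq\eta^{1/4}.$$
The second follows in the same way, keeping only the first part of each increment.

We have $\|I-\sum_iD_i^2\|=\omega_G$. By Markov's inequality, outside an event of probability $2e^{-q}\le2N^{-11}$,
$$\|\Theta U\Theta^{-1}-I\|\le C\delta_0\le\tfrac12,\qquad \|W_0-I\|\le C\delta_0 .$$

**Step 4: the covariance bound.** On this event $U$ is invertible. For any $x$, the shift with $v=U^{-1}x$ moves $\xi^\circ$ by exactly $x$. Hence $W$ is invertible. The shortest shift that produces $x$ has length $\|W^{-1/2}x\|$, so
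$$\|W^{-1/2}x\|\le\|W_0\|^{1/2}\|U^{-1}x\|\le\|W_0\|^{1/2}\|\Theta U^{-1}\Theta^{-1}\|\,\|\Theta x\|\le(1+C\delta_0)\|\Theta x\|. \qquad∎$$

## E The Coupling Error

We prove Lemma B.2. Unrolling (7), and using orthogonality of martingale differences with (8), gives
$$\mathbb E\|e_t\|^2\le\beta_t+\nu\Big(1+2\max_s\mathbb E\|e_s\|^2\Big).$$
Since $\beta_t\le\beta_0$ and $\nu\le1/4$, the maximum is at most $2(\beta_0+\nu)$. Hence $\mathbb E\|e_t\|^2\le\beta_t+C\eta$. The same argument applies to $e_t^\circ$.

Let $d_t:=e_t-e_t^\circ$. Then
$$d_s=\sum_{t(i)\le s}c_iP_{t(i),s}\Sigma\,\Delta_i,\qquad \Delta_i:=\begin{cases}n_i-Z_ie_{i-},&i\in G,\\-Z_id_{i-},&i\notin G.\end{cases}$$
The $\Delta_i$ are martingale differences. Their covariance is at most $C(1+\beta_0)I$ for $i\in G$, and at most $2\mathbb E\|d_{i-}\|^2I$ otherwise. Put $\Lambda:=\sum_sB_sh_s\mathbb E\|d_{s-1}\|^2$. By Lemma C.1,
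$$\Lambda=\sum_i\mathbb E\|Q_{t(i)}\Delta_i\|^2\le C\nu L\big((1+\beta_0)h_G+\Lambda\big),$$
so $\Lambda\le CL\eta h_G$. Finally, (9) gives
$$\xi-\xi^\circ-s_G=-\sum_{i\in G}D_iZ_ie_{i-}-\sum_{i\notin G}D_iZ_id_{i-}.$$
By (8) and (10),
$$\mathbb E\|\Theta(\xi-\xi^\circ-s_G)\|^2\le4\sum_{i\in G}h_i(\beta_{t(i)-1}+C\eta)+4\Lambda\le C\delta_G^2h_G. \qquad∎$$

## F Forgetting Curves under Power-Law Decay

We prove Theorem 3.3 on the event of Lemma G.3, where $\mu_j\asymp j^{-a}$. We have $e^{-2\mu_jR_t}\le p_t(j)\le e^{-\mu_jR_t}$ and $R_t\lesssim M^a$. Splitting the sum at $j\asymp(1+R_t)^{1/a}$ gives, for each fixed $\vartheta\ge1$,
$$\sum_j\mu_j^\vartheta p_t(j)^2\asymp(1+R_t)^{1/a-\vartheta},\qquad \max_j\mu_j^\vartheta p_t(j)^2\lesssim(1+R_t)^{-\vartheta},\qquad \sum_jp_t(j)^2\asymp M. \tag{16}$$

**The noise profile.** Put $\rho:=1-1/(2a)$. In the three cases, define respectively
$$\varphi(R):=1,\qquad \varphi(R):=\min\{1,\ 1/T+R/A_{\rm d}\},\qquad \varphi(R):=\big((1+R)/A\big)^{\rho}.$$
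Then $c_t\lesssim(A/N)\varphi(R_t)$, with the reverse inequality outside warmup. In case (b), this follows from $R_t\asymp(T/\log T)(\gamma_t-\gamma/T)$ during decay. In case (c), (16) gives $\sqrt{\kappa_t}\asymp\gamma_t(1+R_t)^{-\rho}$, and hence $\sum_t\sqrt{\kappa_t}\asymp A^{1/(2a)}$.

Let $\ell_j:=\min\{A,1/\mu_j\}\gtrsim1$. Each $\varphi$ is concave and nondecreasing, so $\varphi(R_t)\lesssim\varphi(\ell_j)(1+\mu_jR_t)$. Therefore
$$c_t\,p_t(j)^{1/2}\lesssim(A/N)\varphi(\ell_j). \tag{17}$$
Together with (5), this gives the upper half of
$$v_j\asymp(A/N)\,\ell_j\varphi(\ell_j). \tag{18}$$

For the lower half, let $A'\asymp A$ be the sum of the stepsizes after warmup, and put $\ell':=\min\{\ell_j,A'\}$. Eventually $\gamma\le\ell'/2$. The updates after warmup with $\ell'/4\le R_t\le\ell'$ then have total stepsize at least $\ell'/4$. On these updates, $p_t(j)\ge e^{-2}$ and $\varphi(R_t)\gtrsim\varphi(\ell_j)$.

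**The memory weights.** In the three cases, $1/(\ell_j\varphi(\ell_j))$ is of order
$$\mu_j+A^{-1},\qquad \mu_j+A_{\rm d}\mu_j^2+A^{-1},\qquad A^{\rho}\mu_j^{1+\rho}+A^{-1}.$$
Substitute (18) into $m_t^2=c_t^2\sum_jp_t(j)^2/v_j$ and apply (16). This proves (a)–(c), and also
$$\|D_t\|^2/m_t^2\lesssim(1+R_t)^{-1/a}. \tag{19}$$

By (17) and (18),
$$w_{t,j}\lesssim\frac{\gamma_tp_t(j)^{3/2}}{\ell_j},\qquad D_t(j)^2\lesssim\frac{A}{N\ell_j}. \tag{20}$$
Thus $\sum_{t:R_t\le R}w_{t,j}\lesssim\min\{1,(1+R)/\ell_j\}$. The sum over $j$ is at most of order $(1+R)^{1/a}+M(1+R)/A$, which proves (4).

**Verification of Assumption 2.** Summing (20) over $s\le t$ with (5) gives $\Gamma\lesssim1$. Moreover,
$$\nu+\bar\omega\lesssim A/N,\qquad \bar m^2\lesssim(A+M)/N\lesssim1,\qquad \beta_0\le\|H^{1/2}w^*\|^2/\sigma^2,\qquad L\asymp\log N .$$
Hence $\eta\lesssim A/N$ and $L^{12}\eta\to0$.

**The bias terms.** Let $A_0\to\infty$. For any $u\in\mathbb R^M$,
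$$\|e^{-A_0\Sigma}\Sigma^{1/2}u^*\|\le\|\Sigma^{1/2}(u-u^*)\|+\frac{\|u\|}{\sqrt{A_0}}\le\|H^{1/2}(S^\top u-w^*)\|+\frac{\|u\|}{\sqrt{A_0}} .$$
Take $u=S\tilde w$, where $\tilde w$ is a fixed finite truncation of $w^*$. Then
$$\mathbb E_S\|u\|^2=\|\tilde w\|^2,\qquad \mathbb E_S\|H^{1/2}(S^\top S-I)\tilde w\|^2\le2\operatorname{tr}(H)\|\tilde w\|^2/M .$$
The truncation error is arbitrarily small and $M\to\infty$. Therefore $\beta_{t-1}\to0$ in probability, uniformly over $t$ with $A-R_{t-1}\ge A_0$.

Now take $A_0=\sqrt A$. By (20), the remaining initial updates have total share at most $C\sqrt A\,e^{-\mu_jA/2}/\ell_j\lesssim A^{-1/2}$ in every direction. Hence $\bar\beta\to0$ in probability.

**The advantages.** The formulas (a)–(c) give $N^{-3}\lesssim m_t\lesssim1$. If $A-R_t\to\infty$, the error in (2) is therefore $o(m_t)$. For $s=\varepsilon D_tg$, we have $\mathbb E\|s\|^2=m_t^2$ and $\mathbb E\|s\|^4\le9m_t^4$. The Paley–Zygmund inequality and $\Psi(r)\asymp\min\{1,r\}$ give $\mathbb E\Psi(\|s\|)\asymp m_t$. If also $R_t\to\infty$, then (3) and (19) give $\mathrm{Adv}_t=(1+o(1))\psi(m_t)$.

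Finally, consider case (a) with $M/N\to\chi$, and fix a small $\epsilon>0$. Directions with $\mu_jA\le\epsilon$ have $D_t(j)^2=(1+O(\epsilon))/N$. There are only $O((A/\epsilon)^{1/a})=o(N)$ other directions, and by (20) they contribute $o(1)$ in total. Hence $m_t^2\to\chi$. ∎

## G Collected Auxiliary Lemmas

**Lemma G.1 (Gaussian comparison).**

(i) If $X,X'$ are jointly Gaussian and $\operatorname{Cov}X=W\succ0$, then
$$\mathrm{TV}(X,X')\le C\big(\mathbb E\|W^{-1/2}(X-X')\|^2\big)^{1/2}.$$

(ii) If $W\succ0$ and $\Omega\succeq0$, then
$$\mathrm{TV}\big(\mathcal N(0,W+\Omega),\mathcal N(0,W)\big)\le\|W^{-1/2}\Omega W^{-1/2}\|_F .$$

*Proof.* We may assume $W=I$. For symmetric $E\succeq-I/2$,
$$2\,\mathrm{KL}\big(\mathcal N(x,I+E)\,\|\,\mathcal N(0,I)\big)=\|x\|^2+\operatorname{tr}E-\log\det(I+E)\le\|x\|^2+\|E\|_F^2 .$$
Pinsker's inequality gives (ii).

For (i), write $X=\Pi\zeta$ and $X'=x+\Pi'\zeta$ after a common translation, with $\zeta$ standard Gaussian and $\Pi\Pi^\top=I$. The expectation equals $d^2:=\|x\|^2+\|\Pi-\Pi'\|_F^2$, and we may assume $d\le1/10$. Then $E:=\Pi'\Pi'^\top-I$ has $\|E\|_F\le2d+d^2\le1/2$, so the same bound applies. ∎

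**Lemma G.2 (Martingale moments).** Let $X_i$ be matrix martingale differences and $q\ge2$. Use the norms of Appendix D.

(i) We have $\big\|\sum_iX_i\big\|_{F,q}\le q\big(\sum_i\|X_i\|_{F,q}^2\big)^{1/2}$.

(ii) If both dimensions and the number of terms are at most $e^q$, then
$$\Big\|\sum_iX_i\Big\|_q\le Cq\bigg(\Big\|\Big(\sum_i\mathbb E_{i-1}X_iX_i^\top\Big)^{1/2}\Big\|_q+\Big\|\Big(\sum_i\mathbb E_{i-1}X_i^\top X_i\Big)^{1/2}\Big\|_q+\max_i\|X_i\|_q\bigg).$$

Part (i) is the Hilbert-space inequality of Burkholder (1988), followed by Minkowski's inequality. Part (ii) is the noncommutative Burkholder inequality of Junge and Xu (2003), with the constant of order $q$ from Randrianantoanina (2007). That inequality uses Schatten $q$-norms and an $\ell_q$ sum in the last term. Under the size restriction, these differ from the operator norm and the maximum by absolute factors.

**Lemma G.3 (Sketched spectrum; Lin et al., 2024).** If $\lambda_j(H)\asymp j^{-a}$ with $a>1$, then with probability at least $1-e^{-\Omega(M)}$ over $S$, we have $\mu_j\asymp j^{-a}$ for all $j\le M$.

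## H Limitations and Broader Effects

**Limitations.** The results concern Gaussian data, a linear model and a single pass. Assumption 2 excludes per-example stepsizes of constant order, and its logarithmic exponent has not been optimized. The leading constant is not identified for examples seen before the bias has become small. The paper reports no experiments, and its comparisons with language models are qualitative.

**Broader effects.** The linear test can serve as an audit or as an attack. The upper bounds assume that the tested examples come from the data distribution and that the other training examples are unknown to the tester. They are not differential-privacy guarantees.
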